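# Learning Dynamics from Unpaired Snapshots: Sharp Thresholds for Identifiability and Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory inference and unpaired translation both try to recover a map from its action on a few distributions. On a closed $d$-dimensional manifold, the best known guarantee requires $2d+2$ generic input–output pairs. We determine the exact number: $d+1$ pairs suffice for almost every choice of inputs, and $d$ pairs never suffice. The same count holds for consecutive snapshots of a single population, so $d+2$ snapshots determine its dynamics. One further snapshot determines the map, an unknown growth factor and an unknown noise level simultaneously. We assume no gradient or optimal-transport structure, and uniqueness holds against all measurable injections. With one snapshot fewer, even the next snapshot cannot be forecast. The proofs use the *attribute potentials* of concept modulation models, with time as the attribute.

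## 1 Introduction

Many experiments record a population at several times without tracking any individual. Single-cell sequencing, which destroys each cell it measures, is the standard example (Schiebinger et al., 2019). The goal is to recover the dynamics that carried each snapshot to the next. Rotational motion can leave a distribution unchanged, and growth can imitate transport, so this problem is ill-posed without further information (Weinreb et al., 2018).

We ask how many snapshots supply that information. For *identifiability*, the observed distributions must determine the dynamics. For *extrapolation*, they must determine the distributions that come later.

Most existing guarantees restrict the dynamics, for example to gradient or linear drifts (Hashimoto et al., 2016; Lavenant et al., 2024; Guan et al., 2024). For unrestricted maps, Botvinick-Greenhouse and Yang (2026) prove that a diffeomorphism is determined by its action on $m>2d+1$ generic densities. Their count comes from an embedding theorem, and to our knowledge the optimal count has remained open. Appendix A discusses related work in more detail.

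Our starting point is the analysis of concept modulation models by Yi et al. (2026). They show that observationally equivalent models are related by a latent transition. This transition preserves the log-density ratios between conditions, called attribute potentials, and satisfies one density identity at an anchor condition.

Both parts are useful here. The potentials cancel an unknown growth factor, and their oscillation fixes the noise level. The anchored identity contains the Jacobian of the unknown transition, but once there are $d$ potentials, that Jacobian can be computed from them. This yields one more invariant without one more distribution.

We make three contributions.

- **Exact thresholds:** With known growth, $d+1$ observed transitions almost surely identify the map and the noise level, and $d$ never do. With unknown growth, the threshold is $d+2$ transitions (Theorems 3 and 4).
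- **A single population is enough:** These counts hold for consecutive snapshots, where only the initial density can be perturbed. With noise they hold for every diffeomorphism. Without noise they hold whenever points of short period form a null set (Theorem 2).
- **Extrapolation and continuous time:** Forecasting has the same threshold as identification (Theorem 5). For diffusions with general drift and growth, exactly $d+1$ observations of the density and its time derivative are needed (Theorem 6).

## 2 A common framework: Snapshot models

### 2.1 Preliminaries and notation

Let $M$ be a compact connected Riemannian manifold of dimension $d\ge1$ without boundary. Densities and null sets refer to its volume, and we identify a density with the measure it defines. We write $g_\#\nu$ for a pushforward and $\propto$ for equality up to a positive constant.

Let $H_\sigma=e^{\sigma\operatorname{Lap}}$, $\sigma\ge0$, be the heat semigroup, which adds Brownian noise. It is injective on distributions, and for $\sigma>0$ it has a smooth, strictly positive kernel.

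### 2.2 Snapshot models

**Definition 1.** A *snapshot model* $(f,w,\sigma)$ consists of a smooth diffeomorphism $f$ of $M$, a smooth growth factor $w>0$ and a noise level $\sigma\ge0$. It sends a probability density $\rho$ to the probability density
$$\rho^+\propto P\rho,\qquad P\rho:=H_\sigma f_\#(w\rho).$$

We observe $m$ *transitions* $(\rho_j,\rho_j^+)$, $0\le j<m$, with smooth positive inputs. Total masses are not observed. There are two designs.

- In the *pair design*, the inputs are chosen separately.
- In the *trajectory design*, $\rho_{j+1}=\rho_j^+$. Thus $m$ transitions are $m+1$ snapshots of one population.

**Definition 2.** A *competitor* $(g,w',\sigma')$ consists of a Borel injection $g:M\to M$, a Borel function $w'$ bounded away from $0$ and $\infty$, and $\sigma'\ge0$. It *fits* if $\rho_j^+\propto H_{\sigma'}g_\#(w'\rho_j)$ for all $j<m$. The model is *identified* if every fitting competitor has $\sigma'=\sigma$, $g=f$ a.e. and $w'\propto w$ a.e. We say *growth is known* when only competitors with $w'=w$ are allowed.

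Some inputs, such as stationary ones, are uninformative however many snapshots we take. We exclude them by an arbitrarily small random perturbation. Fix smooth functions $\varphi_1,\varphi_2,\dots$ whose span is dense in $C^1(M)$, for instance the Laplace eigenfunctions.

**Definition 3.** A *random perturbation* of a smooth $q^*>0$ is $q=q^*+\sum_k\xi_k\varphi_k$. Here the $\xi_k$ are independent and uniform on $[-\varepsilon_k,\varepsilon_k]$, with $\varepsilon_k>0$ and $\sum_k\varepsilon_k\|\varphi_k\|_{C^k}<\min q^*$. A statement holds for *almost every input* if it has probability one under every such perturbation. In the trajectory design we take $\rho_0\propto q$. In the pair design we perturb the inputs independently.

The dynamics are never perturbed. They must satisfy one condition, and only in the trajectory design.

**Assumption 1.** Either $\sigma>0$, or the points of period at most $d+1$ under $f$ form a null set.

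Some such condition is necessary. If $f=\mathrm{id}$, $w=1$ and $\sigma=0$, all snapshots coincide.

**Example 1 (Running example).** Let $M=S^d$, $w=1$ and $\sigma=0$. Let $f$ be a rotation $R$ with distinct eigenvalues, none of which is a root of unity other than $1$. Choose $a$ so that $a,Ra,\dots,R^da$ are linearly independent. Starting from $\rho_0\propto e^{\langle a,x\rangle}$, the snapshots are $\rho_j\propto e^{\langle R^ja,x\rangle}$.

## 3 Transition-based identifiability and the number of snapshots

### 3.1 Lifting a fit to a transition

The *attribute potentials* of the inputs are
$$\Delta_j:=\log\rho_j-\log\rho_0,\qquad \Delta:=(\Delta_1,\dots,\Delta_{m-1}).$$
The lifting theorem of Yi et al. (2026) concerns Markov kernels with a shared noise channel. The following version also allows unknown growth and an unknown noise level.

**Theorem 1 (Lifting).** *Let $m\ge2$ and $\rho_1\ne\rho_0$. A competitor fits if and only if $\sigma'=\sigma$ and $\tau:=f^{-1}\circ g$ satisfies*

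1. $\tau_\#(w'\rho_0)\propto w\rho_0$;
2. $\Delta\circ\tau=\Delta$ *a.e.*

*Proof sketch.* Reweighting and injective maps preserve the oscillation of a potential, whereas noise strictly reduces it. This forces $\sigma'=\sigma$. After deconvolution, $\tau$ preserves each potential up to a constant, and comparing maxima shows that the constant is zero. Appendix B.1 gives the full proof. ∎

### 3.2 Separating points

Suppose $m\ge d+1$, and let $J:=|\det D(\Delta_1,\dots,\Delta_d)|$. The potentials alone cannot separate points when $m=d+1$, because a smooth map $M\to\mathbb R^d$ must fold. We therefore add one coordinate.

**Definition 4.** The *signature* $S:M\to\mathbb R^{d+1}$ is
$$S:=\Big(\Delta,\ \frac{J}{w\rho_0}\Big)\quad\text{if }m=d+1,\qquad\qquad S:=\Delta\quad\text{if }m=d+2.$$
A point $x$ is *separated* if $J(x)>0$ and $S(y)\ne S(x)$ for every $y\ne x$.

**Lemma 1 (Anchored invariant).** *Let $m=d+1$ and $J>0$ a.e. Every fitting competitor with $w'=w$ satisfies $S\circ\tau=S$ a.e.*

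*Proof sketch.* Since $\tau$ preserves $\Delta$, it agrees piecewise with maps built from local inverses of $\Delta$. Its Jacobian is therefore $J/(J\circ\tau)$. Substitute this into condition 1 of Theorem 1. See Appendix B.2. ∎

**Theorem 2 (Generic separation).** *Let $m\in\{d+1,d+2\}$. Consider the pair design, or the trajectory design under Assumption 1. For almost every input, almost every point of $M$ is separated. The inputs with this property also form a dense $G_\delta$ set in the $C^\infty$ topology.*

*Proof sketch.* Fix $x$. A collision $S(y)=S(x)$ imposes $d+1$ equations on the $d$ coordinates of $y$. These equations can be perturbed independently, even when all snapshots come from one initial density. The only exceptions arise without noise, when $y$ has short period or lies on a short orbit segment through $x$. Appendix B.3 treats them separately. ∎

### 3.3 The thresholds

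**Theorem 3 (Sufficiency).** *Consider the pair design, or the trajectory design under Assumption 1. For almost every input:*

1. *if growth is known, the model is identified from $d+1$ transitions;*
2. *if growth is unknown, the model is identified from $d+2$ transitions.*

*Proof.* By Theorem 2, almost every point is separated. In particular $J>0$ a.e., so $\rho_1\ne\rho_0$. Take a fitting competitor. Theorem 1 gives $\sigma'=\sigma$. We have $S\circ\tau=S$ a.e., by Lemma 1 in case 1 and by Theorem 1 in case 2. Hence $\tau=\mathrm{id}$ a.e., that is, $g=f$ a.e. Condition 1 of Theorem 1 then gives $w'\propto w$. ∎

The converse needs no genericity.

**Theorem 4 (Necessity).** *Fix any snapshot model and any smooth positive inputs, in either design.*

1. *If $m\le d$, there is a nontrivial smooth flow $(\tau_t)$ such that $(f\circ\tau_t,w,\sigma)$ fits for every $t$.*
2. *If $m\le d+1$, some piecewise smooth competitor $(g,w',\sigma)$ fits and has $g\ne f$ on an open set.*

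*Proof sketch.* For part 1, we circulate mass inside the level sets of $\Delta$. For part 2, we exchange two sheets of $\Delta$ and let the growth factor absorb the change in mass. See Appendix B.4. ∎

For a single population, the thresholds are therefore as follows.

| Unknowns | Snapshots that almost surely suffice | Snapshots that never suffice |
|---|---|---|
| $f,\sigma$ | $d+2$ | $d+1$ |
| $f,w,\sigma$ | $d+3$ | $d+2$ |

**Example 2 (Running example, continued).** Here $\Delta_j(x)=\langle R^ja-a,x\rangle$.

With $m=d$, rotating the plane orthogonal to the $d-1$ vectors $R^ja-a$ preserves all potentials. Part 1 of Theorem 4 adjusts the speed of this rotation so that it also preserves $\rho_0$.

With $m=d+1$, the level sets are pairs of points exchanged by a reflection. The reflection preserves $J$ but changes $\rho_0$, so every point off its mirror is separated. If growth is unknown, a suitable $w'$ hides the reflection.

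**Remark 1 (Smooth competitors).** The competitor in part 2 of Theorem 4 may be discontinuous. Requiring smoothness does not lower the general threshold. In every dimension, the reflection in Example 2 persists as a smooth symmetry for an open set of initial densities (Appendix B.4).

## 4 Extrapolation to unseen snapshots

A competitor that fails to recover $f$ could still predict the future correctly. The next result shows that generically it does not.

**Theorem 5 (Extrapolation).**

1. *Under the hypotheses of Theorem 1, a fitting competitor predicts $\rho^+$ correctly for a new smooth positive input $\rho$ if and only if $\log(\rho/\rho_0)$ is a.e. invariant under $\tau$.*
2. *Consider the trajectory design under Assumption 1. Let $m^*=d+1$ if growth is known and $m^*=d+2$ otherwise. For almost every $\rho_0$, the first $m^*$ transitions determine all later snapshots. Some competitor fits the first $m^*-1$ transitions and mispredicts the very next snapshot.*

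*Proof.* For part 1, apply Theorem 1 to the inputs $\rho_0,\dots,\rho_{m-1},\rho$.

The first claim of part 2 follows from Theorem 3. For the second, Theorem 4 supplies a competitor that fits $m^*-1$ transitions and differs from $f$ on an open set. By Theorem 3, it cannot fit one more transition. ∎

## 5 Applications and extensions

**Unpaired domain translation.** Suppose two domains are related by a diffeomorphism, and we observe corresponding class-conditional distributions in each. This is the pair design with $w=1$ and $\sigma=0$, and $d$ is the intrinsic dimension of the data manifold. For smooth positive densities, exactly $d+1$ classes are needed to eliminate measure-preserving ambiguities.

The signature does not involve $f$ in this design. Hence one generic family of $d+1$ densities identifies all diffeomorphisms at once. This replaces the count $2d+2$ of Botvinick-Greenhouse and Yang (2026) by the optimal one.

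**Selection bias.** Let $\sigma=0$, and suppose every snapshot is observed through the same unknown smooth selection function $s>0$. The observed densities $\tilde\rho_j\propto s\rho_j$ follow the snapshot model with growth factor $w\cdot(s\circ f)/s$. Under Assumption 1, $d+3$ biased snapshots therefore still identify $f$ for almost every observed initial density.

**Diffusions with general drift and growth.** Let $v$ be a smooth vector field, $r$ a smooth growth rate and $\sigma\ge0$. Consider
$$\partial_t\rho=\sigma\operatorname{Lap}\rho-\operatorname{div}(\rho v)+\Big(r-\int r\rho\Big)\rho. \tag{1}$$

**Theorem 6.** *Fix $h>0$. If $\sigma=0$, assume that the time-$h$ flow of $v$ satisfies Assumption 1. For almost every initial density, the pairs $(\rho_t,\partial_t\rho_t)$ at $t=0,h,\dots,dh$ determine $v$ and $\sigma$, and determine $r$ up to an additive constant, among smooth coefficients. Such pairs at $d$ times never determine $v$, even if $r$ and $\sigma$ are known.*

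Appendix B.5 gives the proof. In particular, when $\sigma>0$, the marginals on an arbitrarily short time interval almost surely determine a drift with any rotational component.

**Estimation.** Consider the trajectory design with $\sigma=0$, $m=d+2$ and unknown growth. Let $\hat\rho_0,\dots,\hat\rho_{d+2}$ be continuous positive density estimates. For $1\le j\le d+1$, set
$$\hat\Delta_j=\log\frac{\hat\rho_j}{\hat\rho_0}-\max_M\log\frac{\hat\rho_j}{\hat\rho_0},\qquad \hat\Gamma_j=\log\frac{\hat\rho_{j+1}}{\hat\rho_1}-\max_M\log\frac{\hat\rho_{j+1}}{\hat\rho_1}.$$
Let $\hat f(x)$ be any minimizer of $y\mapsto\|\hat\Gamma(y)-\hat\Delta(x)\|_\infty$.

**Proposition 1.** *For every separated $x$, there is a constant $C(x)<\infty$, independent of the estimates, such that*
$$\operatorname{dist}\big(\hat f(x),f(x)\big)\le C(x)\max_j\|\log\hat\rho_j-\log\rho_j\|_\infty.$$

Thus, at almost every point, $\hat f$ inherits any uniform rate of density estimation. The proof is in Appendix B.6.

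## 6 Discussion

The number of distributions needed to identify unrestricted dynamics is governed by the intrinsic dimension. The $d$ potentials locate a point up to finitely many possibilities, and one further invariant selects among them. Conservation of mass supplies this invariant when growth is known. Otherwise it costs one snapshot.

Our results have four limits.

- They concern closed manifolds and constant isotropic noise.
- With unknown growth and only smooth competitors, $d+3$ snapshots are optimal as a bound over all manifolds. Particular manifolds might allow $d+2$.
- Theorem 6 uses time derivatives, so it does not cover a continuous-time diffusion observed only at isolated times.
- The constant in Proposition 1 is not uniform in $x$, and we give no rate in the presence of noise.

## References

- G. Bal and G. Uhlmann (2013). Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.* 66.
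- K. Barański, Y. Gutman and A. Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity* 33.
- G. Birkhoff (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.
- J. Botvinick-Greenhouse and Y. Yang (2026). On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.
- M. Braun, A. Daoud and J. M. Peña (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.
- M. Golubitsky and V. Guillemin (1973). *Stable Mappings and Their Singularities.* Springer.
- V. Guan et al. (2024). Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.
- T. Hashimoto, D. Gifford and T. Jaakkola (2016). Learning population-level diffusions with generative RNNs. *ICML*.
- H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger (2024). Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* 34.
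- N. Moriakov, J. Adler and J. Teuwen (2020). Kernel of CycleGAN as a principal homogeneous space. *ICLR*.
- Y. Nambu (1973). Generalized Hamiltonian dynamics. *Phys. Rev. D* 7.
- V. A. Rokhlin (1957). Metric classification of measurable functions. *Uspekhi Mat. Nauk* 12.
- T. Sauer, J. Yorke and M. Casdagli (1991). Embedology. *J. Stat. Phys.* 65.
- G. Schiebinger et al. (2019). Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. *Cell* 176.
- S. Shrestha and X. Fu (2024). Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*.
- S. Syrota, A. Lopez I Serrano, J. Franck and S. Hauberg (2026). Identifiable alignment of unpaired representations. arXiv:2611.11460.
- F. Takens (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
- C. Weinreb, S. Wolock, B. Tusi, M. Socolovsky and A. Klein (2018). Fundamental limits on dynamic inference from single-cell snapshots. *PNAS* 115.
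- S. Yi, Y. Lu, C. Squires and P. Ravikumar (2026). Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509.

## Appendix A Related works

### A.1 Maps from finitely many distributions

Botvinick-Greenhouse and Yang (2026) is the closest work. They treat diffeomorphisms and vector fields by reducing uniqueness to embedding conditions on the densities. Since $d$ density ratios never embed a closed $d$-manifold, the optimal count requires a different argument.

Moriakov et al. (2020) describe the measure-preserving ambiguity of unpaired translation. Shrestha and Fu (2024) address it by matching several sufficiently diverse conditional distributions. Braun et al. (2026) study related symmetry groups for counterfactual maps. Syrota et al. (2026) obtain uniqueness by restricting to isometries.

### A.2 Trajectory inference

Weinreb et al. (2018) identify rotational fields and growth as obstacles to inference from snapshots. Hashimoto et al. (2016) and Lavenant et al. (2024) prove recovery for gradient drifts, and Guan et al. (2024) do so for linear diffusions. Our results leave the map or drift unrestricted and use variation in the initial density.

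### A.3 Origins of the techniques

The decomposition into preserved potentials and an anchored density identity is due to Yi et al. (2026). Theorem 1 and part 1 of Theorem 5 adapt their lifting and extrapolation criteria.

Without noise, the potentials resemble delay coordinates (Takens, 1981; Sauer et al., 1991). Barański et al. (2020) showed that almost-everywhere injectivity needs only about half as many delays as an embedding, and Step 3 in Appendix B.3 uses the same dimension count. Those results observe individual orbits, whereas we observe only distributions.

The anchored invariant is a smooth form of the fibre weights in Rokhlin's (1957) classification of measurable functions. The contraction of oscillation goes back to Birkhoff (1957). The flows in Theorem 4 are of the type introduced by Nambu (1973). Ratios of solutions are used to recover PDE coefficients by Bal and Uhlmann (2013).

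## Appendix B Proofs

### B.1 Proof of Theorem 1

Suppose the competitor fits. Put $\nu_j=f_\#(w\rho_j)$ and $\nu'_j=g_\#(w'\rho_j)$, so that $H_\sigma\nu_j\propto H_{\sigma'}\nu'_j$.

**The noise level.** For equivalent finite measures $\mu_1,\mu_0$, let $\operatorname{osc}(\mu_1,\mu_0)$ be the essential supremum minus the essential infimum of $\log(d\mu_1/d\mu_0)$. This quantity is unchanged when either measure is rescaled.

By the Lusin–Souslin theorem, $g$ is a Borel isomorphism onto its image. Hence $d\nu'_j/d\nu'_0=e^{\Delta_j}\circ g^{-1}$, and the same formula holds for $\nu_j$ with $f$. It follows that
$$\operatorname{osc}(\nu_1,\nu_0)=\operatorname{osc}(\nu'_1,\nu'_0)=\max\Delta_1-\min\Delta_1\in(0,\infty). \tag{2}$$

Suppose $0<\operatorname{osc}(\mu_1,\mu_0)<\infty$ and $s>0$. Each value of $H_s\mu_1/H_s\mu_0$ is an average of $d\mu_1/d\mu_0$ with strictly positive weights. It therefore lies strictly between the essential bounds of $d\mu_1/d\mu_0$. By continuity and compactness,
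$$\operatorname{osc}(H_s\mu_1,H_s\mu_0)<\operatorname{osc}(\mu_1,\mu_0).$$

If $\sigma>\sigma'$, injectivity of $H_{\sigma'}$ gives $H_{\sigma-\sigma'}\nu_j\propto\nu'_j$, which contradicts (2). The case $\sigma<\sigma'$ is symmetric. Thus $\sigma'=\sigma$.

**The transition.** Injectivity of $H_\sigma$ now gives $\tau_\#(w'\rho_j)=c_jw\rho_j$ for constants $c_j>0$. The case $j=0$ is condition 1. Taking Radon–Nikodym derivatives with respect to that case gives
$$\Delta_j=\Delta_j\circ\tau+\log(c_j/c_0)\quad\text{a.e.}$$
By condition 1, the essential supremum of $\Delta_j\circ\tau$ is $\max\Delta_j$. Hence $c_j=c_0$, which is condition 2.

**The converse.** Conditions 1 and 2 give
$$\tau_\#(w'\rho_j)=\tau_\#\big((e^{\Delta_j}\circ\tau)\,w'\rho_0\big)\propto e^{\Delta_j}w\rho_0=w\rho_j.$$
Applying $H_\sigma f_\#$ shows that the competitor fits. This direction does not use $m\ge2$ or $\rho_1\ne\rho_0$. ∎

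### B.2 Proof of Lemma 1

Since $J>0$ a.e., we have $\rho_1\neq\rho_0$, so Theorem 1 applies. Put $\mu=w\rho_0$. Condition 1 and equality of total masses give $\tau_\#\mu=\mu$. In particular, preimages of null sets under $\tau$ are null.

Cover $\{J>0\}$ by countably many open sets $U_i$ on which $\Delta$ is a diffeomorphism onto its image. The sets
$$A_{ik}=U_i\cap\tau^{-1}(U_k)\cap\{\Delta\circ\tau=\Delta\}$$
cover almost all of $M$. On $A_{ik}$, the map $\tau$ agrees with
$$\psi=(\Delta|_{U_k})^{-1}\circ\Delta|_{U_i}.$$
This is a diffeomorphism between open sets, and $|\det D\psi|=J/(J\circ\psi)$.

For Borel $E\subseteq A_{ik}$, injectivity of $\tau$ gives
$$\mu(\psi E)=\mu(\tau E)=\mu(\tau^{-1}\tau E)=\mu(E).$$
By change of variables, for almost every $x\in A_{ik}$,
$$(w\rho_0)(\tau x)\,\frac{J(x)}{J(\tau x)}=(w\rho_0)(x).$$
Thus $J/(w\rho_0)$ is invariant under $\tau$. Together with condition 2, this gives $S\circ\tau=S$ a.e. ∎

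### B.3 Proof of Theorem 2

Rescaling the inputs translates $\Delta$ and multiplies $J/(w\rho_0)$ by a constant. This does not affect separation, so we use unnormalized inputs $q_0,\dots,q_{m-1}$. In the pair design these are the independent perturbations. In the trajectory design, $q_j=P^jq$. In both cases they are affine in the random coefficients $\xi$.

Let $\mathbf j_x\in\mathbb R^{m(d+1)}$ list the values and first partial derivatives of $q_0,\dots,q_{m-1}$ at $x$, in a chart.

In the noiseless trajectory design, let $N$ be the closed null set of points of period at most $d+1$, and let
$$O(x)=\{f^k(x):1\le|k|\le d+1\}.$$
In all other cases, let $N=O(x)=\varnothing$. Call $(x,y)$ *free* if $x,y\notin N$ and $y\notin O(x)\cup\{x\}$.

**Lemma 2.** *For each free pair $(x,y)$, there is a finite set $F$ of coefficients such that the affine map $\xi_F\mapsto(\mathbf j_x,\mathbf j_y)$ is onto. The same $F$ works when $y$ varies in a neighbourhood.*

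*Proof.* The entries of $(\mathbf j_x,\mathbf j_y)$ are linear functionals of the perturbed function or functions, continuous in $C^1$. It suffices to show that they are linearly independent. Density of the span of the $\varphi_k$ then supplies $F$, and surjectivity is an open condition in $y$.

*Pair design.* Values and gradients of separate functions at two distinct points can be prescribed arbitrarily.

*Trajectory design, $\sigma=0$.* Here $P^jq=b_j\cdot(q\circ f^{-j})$ for a smooth $b_j>0$. The value and gradient of $P^jq$ at $x$ are thus an invertible linear function of those of $q$ at $f^{-j}x$. For a free pair, the $2m$ points $f^{-j}x$ and $f^{-j}y$, $0\le j<m$, are distinct. Independence follows.

*Trajectory design, $\sigma>0$.* The transpose of $P$ is $P^\top\nu=w\cdot(H_\sigma\nu)\circ f$. It is injective on distributions and maps them to smooth functions. A nontrivial linear relation among the functionals would read
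$$\sum_{j<m}(P^\top)^j\nu_j=0,$$
where the $\nu_j$ are distributions supported in $\{x,y\}$, not all zero. Let $i$ be the least index with $\nu_i\ne0$. Injectivity gives
$$\nu_i=-\sum_{j>i}(P^\top)^{j-i}\nu_j.$$
So $\nu_i$ is a smooth function with finite support, and hence zero. This is a contradiction. ∎

In Steps 1–3 we fix $x\notin N$.

**Step 1: almost surely $J(x)>0$.** The point $x$ belongs to some free pair. By Lemma 2, conditioning on the coefficients outside $F$ shows that $\mathbf j_x$ has an absolutely continuous law. Moreover,
$$\nabla\Delta_j=\frac{\nabla q_j}{q_j}-\frac{\nabla q_0}{q_0}.$$
After clearing denominators, $J(x)=0$ is a nontrivial polynomial equation in $\mathbf j_x$. It therefore has probability zero.

**Step 2: almost surely no $y\in O(x)$ has $S(y)=S(x)$.** This step concerns only the noiseless trajectory design. Each such $y$ differs from $x$. The equality $\Delta_1(x)=\Delta_1(y)$ reads
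$$b_1(x)\,q(f^{-1}x)\,q(y)-b_1(y)\,q(f^{-1}y)\,q(x)=0.$$
This is a polynomial in the values of $q$ at the distinct points among $x,y,f^{-1}x,f^{-1}y$. These values have an absolutely continuous joint law.

The polynomial is nonzero, because $q(x)$ occurs in the second monomial and not in the first. So the equality has probability zero. Since $O(x)$ is finite, the claim follows.

**Step 3: almost surely no free pair $(x,y)$ has $S(y)=S(x)$.** The set of $y$ for which $(x,y)$ is free is covered by countably many open sets $V$, each with a set $F$ from Lemma 2. Fix one of them and condition on the coefficients outside $F$.

Let $\Omega\subseteq V\times\mathbb R^F$ be the open set where all $q_j(x)$ and $q_j(y)$ are positive and $J(x)>0$. If $m=d+1$, require also $J(y)>0$. By Step 1, almost surely every collision with $y\in V$ lies in $\Omega$. Indeed, when $m=d+1$, the conditions $S(y)=S(x)$ and $J(x)>0$ imply $J(y)>0$.

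The map
$$\Psi(y,\xi_F)=S(x)-S(y)\in\mathbb R^{d+1}$$
is smooth on $\Omega$. We show that it is a submersion.

By Lemma 2, we may hold $\mathbf j_y$ fixed while multiplying the value and gradient of each $q_j$ at $x$ by $e^{t_j}$. This adds $t_j-t_0$ to $\Delta_j(x)$, leaves $J(x)$ unchanged, and multiplies $J(x)/(wq_0)(x)$ by $e^{-t_0}$. For either signature, the derivative in $(t_j)$ has rank $d+1$.

Consequently, $\Psi^{-1}(0)$ is empty or a submanifold of dimension
$$d+|F|-(d+1)=|F|-1.$$
Its projection to $\mathbb R^F$ is Lebesgue null. Since $\xi_F$ has a density, a collision in $V$ has probability zero. A countable union completes the step.

**Step 4: conclusion.** Consider the set of $(\xi,x)$ such that $J(x)=0$, or $S(y)=S(x)$ for some $y\notin N\cup\{x\}$. The coefficient space is compact and metrizable, and $S$ and $J$ are jointly continuous in $(\xi,x)$. So this set is $\sigma$-compact, and in particular measurable. By Steps 1–3 and Fubini's theorem, for almost every $\xi$ its section in $M$ is null.

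It remains to exclude $y\in N$. The smooth map $(\Delta_1,\dots,\Delta_d)$ sends $N$ to a null subset of $\mathbb R^d$. It is a local diffeomorphism on $\{J>0\}$, so the preimage of that subset in $\{J>0\}$ is null. Thus almost every $x$ is separated.

**Topological genericity.** Let $B_n$ be the set of $x$ such that $J(x)=0$, or $S(y)=S(x)$ for some $y$ with $\operatorname{dist}(x,y)\ge1/n$. These sets increase to the set of non-separated points.

The condition $x\in B_n$ is jointly closed in $x$ and the inputs. By Fatou's lemma, $\operatorname{vol}(B_n)$ is upper semicontinuous in the inputs. The good inputs therefore form the $G_\delta$ set
$$\bigcap_n\{\operatorname{vol}(B_n)<1/n\}.$$
This set is dense, because random perturbations can be arbitrarily small in $C^\infty$. ∎

### B.4 Proof of Theorem 4 and Remark 1

Let $k$ be the maximal rank of $D\Delta$. Near a point of maximal rank, the constant rank theorem gives coordinates $z$ in which $\Delta$ depends only on $z_1,\dots,z_k$.

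**Part 1.** Here $k\le m-1\le d-1$. Put $\mu=w\rho_0$. We construct a smooth vector field $V\not\equiv0$ satisfying
$$\operatorname{div}(\mu V)=0,\qquad V\cdot\nabla\Delta_j=0\quad\text{for all }j. \tag{3}$$

Suppose $k\le d-2$. Write $\mu=\alpha(z)\,dz$ in the coordinates above, and take a nonzero smooth $\chi$ with compact support in the chart. Then
$$V=\alpha^{-1}\big((\partial_d\chi)\,\partial_{d-1}-(\partial_{d-1}\chi)\,\partial_d\big)$$
satisfies (3).

Suppose $k=d-1$, so that $m=d$. The image of $\Delta:M\to\mathbb R^{d-1}$ has nonempty interior. By Sard's theorem, it contains a regular value, and by compactness a ball $B$ of regular values around it.

By Ehresmann's theorem, a component of $\Delta^{-1}(B)$ is diffeomorphic to $B\times S^1$, with $\Delta(z,\theta)=z$. Write $\mu=\alpha(z,\theta)\,dz\,d\theta$ there. For a nonzero $\chi\in C_c^\infty(B)$, the field
$$V=\chi(z)\,\alpha(z,\theta)^{-1}\,\partial_\theta$$
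satisfies (3). When $d=1$, the ball $B$ is a point and $M$ itself is the circle.

In both cases, extend $V$ by zero. Its flow $\tau_t$ preserves $\mu$ and $\Delta$, so $(f\circ\tau_t,w,\sigma)$ fits by the converse in Theorem 1. For small $t\ne0$, we have $\tau_t\ne\mathrm{id}$ on an open set.

**Part 2.** By part 1, we may assume $m=d+1$.

If $k<d$, let $\tau$ be the time-one flow of $\chi\,\partial_d$, with $\chi\ge0$ nonzero and compactly supported in the chart above.

If $k=d$, choose a regular value in the image of $\Delta$. The map $\Delta:M\to\mathbb R^d$ is not onto, so its degree modulo two is zero. The chosen value therefore has at least two preimages. A small closed ball around it has two disjoint diffeomorphic lifts. Let $\tau$ exchange these lifts while preserving $\Delta$, and let it be the identity elsewhere.

In both cases, $\tau$ is a piecewise smooth bijection that preserves $\Delta$ and differs from the identity on an open set. Define
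$$w'=\frac{\big((w\rho_0)\circ\tau\big)\,|\det D\tau|}{\rho_0}. \tag{4}$$
This function is bounded away from $0$ and $\infty$, and $\tau_\#(w'\rho_0)=w\rho_0$. The converse in Theorem 1 shows that $(f\circ\tau,w',\sigma)$ fits. ∎

**Remark 1.** In the running example with $m=d+1$, the potential map $\Delta^0$ is the coordinate projection $S^d\to\mathbb R^d$, up to linear changes of coordinates. Its only singularities are folds, and it embeds its fold locus.

Such maps on a compact manifold are stable (Golubitsky and Guillemin, 1973, Chapter III, §4). That is, every map sufficiently close to $\Delta^0$ in $C^\infty$ has the form $\beta\circ\Delta^0\circ\gamma^{-1}$ for diffeomorphisms $\beta$ and $\gamma$.

The potentials depend continuously on $\rho_0$. For all initial densities near the one in Example 1, conjugating the reflection by $\gamma$ therefore gives a nontrivial diffeomorphism $\tau$ that preserves $\Delta$. Formula (4) turns it into a smooth fitting competitor. ∎

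### B.5 Proof of Theorem 6

Let $Lq=\sigma\operatorname{Lap}q-\operatorname{div}(qv)+rq$. The solution of (1) satisfies $\rho_t\propto e^{tL}\rho_0$. Put $P=e^{hL}$, and in this proof write $\rho_j$ for the density at time $jh$.

**The potentials have full rank almost everywhere.** If $\sigma=0$, then $P$ has the form in Definition 1, with $f$ the time-$h$ flow.

If $\sigma>0$, then $P^\top$ maps distributions to smooth functions. It is also injective. Indeed, $t\mapsto e^{tL^\top}\nu$ is analytic on $(0,\infty)$. If it vanishes at $h$, it vanishes for all $t\ge h$, hence for all $t>0$, and so $\nu=0$.

These are the only properties of $P$ used in Lemma 2. Step 1 of Appendix B.3 and Fubini's theorem now show that, almost surely, $\nabla\Delta_1,\dots,\nabla\Delta_d$ are independent at almost every point.

**Uniqueness.** Suppose $(v',r',\sigma')$ also satisfies (1) at the $d+1$ observed times. Put $s=\sigma-\sigma'$ and $u=v-v'$. Subtracting the two equations and dividing by $\rho_j$ gives constants $c_j$ with
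$$s\,\frac{\operatorname{Lap}\rho_j}{\rho_j}-\operatorname{div}u-u\cdot\nabla\log\rho_j+(r-r')=c_j. \tag{5}$$
Subtracting the case $j=0$ removes both the growth term and the divergence:
$$s\operatorname{Lap}\Delta_j+\big(s\nabla\log(\rho_0\rho_j)-u\big)\cdot\nabla\Delta_j=c_j-c_0.$$

If $s\ne0$, then $\Delta_1$ is a subsolution or a supersolution of an elliptic operator with no zeroth-order term. Since $M$ is closed and connected, the strong maximum principle makes $\Delta_1$ constant. This contradicts full rank, so $s=0$.

Now $u\cdot\nabla\Delta_j$ is constant. It vanishes at a maximum of $\Delta_j$, and hence everywhere. Full rank and continuity give $u=0$. Equation (5) then shows that $r-r'$ is constant.

**Necessity.** Given $d$ observation times, form the $d-1$ potentials of the observed densities, anchored at the first. Construct $V$ as in (3), with $\mu$ equal to that first density. Then $\operatorname{div}(\rho V)=0$ for every observed density $\rho$. The drifts $v$ and $v+V$ therefore satisfy (1) at all $d$ times, with the same $r$ and $\sigma$. ∎

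### B.6 Proof of Proposition 1

Let $\eta=\max_j\|\log\hat\rho_j-\log\rho_j\|_\infty$. Define $\Delta^\circ$ and $\Gamma^\circ$ by the formulas for $\hat\Delta$ and $\hat\Gamma$, using the true densities. Each estimate is within $4\eta$ of its target, uniformly on $M$.

Since $\rho_{j+1}\propto f_\#(w\rho_j)$, the functions $\log(\rho_{j+1}/\rho_1)\circ f$ and $\Delta_j$ differ by a constant. Subtracting maxima gives $\Gamma^\circ\circ f=\Delta^\circ$.

The objective defining $\hat f(x)$ is therefore at most $8\eta$ at $y=f(x)$. With $x'=f^{-1}(\hat f(x))$, it follows that
$$\|\Delta(x')-\Delta(x)\|_\infty\le16\eta.$$

Because $x$ is separated, $D\Delta(x)$ is injective and $\Delta$ takes the value $\Delta(x)$ only at $x$. By compactness, there is $\kappa(x)>0$ such that
$$\|\Delta(y)-\Delta(x)\|_\infty\ge\kappa(x)\operatorname{dist}(x,y)\quad\text{for all }y\in M.$$
The claim follows with $C(x)=16\operatorname{Lip}(f)/\kappa(x)$. ∎
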